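# Sharp Approximation Thresholds for Assortment Optimization under Cross-Nested and Mixed Logit Models with Bounded Nest Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment optimization under the cross-nested logit model when the number of nests is arbitrary and the total preference weight of each nest varies by a factor of at most $\kappa$. This ratio governs the size of the mixed-integer programs of Le and Mai. We show that it also determines what can be guaranteed in polynomial time. Let $\sigma$ be the dissimilarity parameter. For constraints that admit efficient linear optimization, we find the optimal approximation factor for every $\kappa$ and $\sigma$. It has order $\kappa^{1-\sigma^2}$ and is attained by a discretization with no interior breakpoints. Without constraints, and under the Unique Games Conjecture, the optimal factor lies between $\kappa^{1-\sigma}/9$ and $\kappa^{1-\sigma}$. When the firm's market share is small, its leading constant is exactly $1/(3-2\sigma)^2$ for $\sigma\le 1/2$ and $\sigma/2$ for $\sigma\ge 1/2$. For the mixed logit model no condition on market share is needed: if every customer class has no-purchase probability at least $1/\kappa$, the threshold is $(1+o(1))\kappa/9$.

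*Key words:* assortment optimization, cross-nested logit, mixed logit, semidefinite programming, hardness of approximation.

## 1. Introduction

An assortment problem asks which products a firm should offer to customers who substitute among them. The problem is easy under the multinomial logit (MNL) model (Talluri and van Ryzin 2004). The cross-nested logit (CNL) model describes much richer substitution by placing products in overlapping nests, and the resulting problem is NP-hard.

Le and Mai (2023) solve the CNL problem to any desired accuracy by discretization. They confine the total weight of nest $n$ to an interval $[L_n,U_n]$, cut this interval into pieces, and solve a mixed-integer linear program (MILP). For a given accuracy, the number of pieces depends only on the dissimilarity parameter $\sigma$ and the ratio $U_n/L_n$. Solving the MILP, however, may take exponential time.

This raises a question that does not appear to have been studied. *If $U_n/L_n\le\kappa$ in every nest, what is the best guarantee available in polynomial time?* Known inapproximability results need unbounded ratios, and known polynomial-time guarantees mostly restrict the revenues or the nest structure instead. We answer the question with arbitrary revenues and arbitrary nests.

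### 1.1. Our Contributions

**An exact threshold under constraints.** For every $\kappa>1$ and $\sigma\in[0,1)$, a single linear-fractional program achieves the factor $\Lambda\kappa^{1-\sigma}$, where

$$\Lambda=\max_{0\le p\le 1}\frac{(1+(\kappa-1)p)^{\sigma}}{1+(\kappa^{\sigma}-1)p}.\tag{1}$$

This bound is elementary. We prove that improving it is NP-hard, even when the only constraint is to choose one product from each group (Theorem 1).

**A smaller exponent and a sharp constant without constraints.** Define

$$c_\sigma=\begin{cases}1/(3-2\sigma)^2,&0\le\sigma\le 1/2,\\ \sigma/2,&1/2\le\sigma<1.\end{cases}\tag{2}$$

Note that $c_\sigma\ge 1/9$. The unconstrained problem admits the factor $\kappa^{1-\sigma}$. A semidefinite programming (SDP) algorithm achieves $\beta(c_\sigma+o(1))\kappa^{1-\sigma}$ as $\kappa\to\infty$, where $\beta$ measures the variation of the denominator of the choice probabilities (Theorem 2). It is Unique-Games-hard to beat $c_\sigma\kappa^{1-\sigma}$, even when $\beta$ is arbitrarily close to 1 (Theorem 3). The hardness proof rests on an inequality that compares Gaussian smoothing at two noise levels (Proposition 1).

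**The threshold for mixed logit.** The case $\sigma=0$ is the finite mixture of MNL models, and there $\beta=1$ always. The thresholds are $\kappa$ with constraints and $(1+o(1))\kappa/9$ without them.

One constant remains undetermined. For the unconstrained problem with $\sigma>0$ and unrestricted $\beta$, our bounds differ by the factor $1/c_\sigma\le 9$.

### 1.2. Literature Review

The closest work is Le and Mai (2023). Its journal version (Le and Mai 2024) also rules out every constant approximation factor. Pham and Mai (2026) give exact branch-and-cut methods, which exploit the submodularity of the denominator, as we do in Theorem 2(i). Polynomial-time guarantees are known for disjoint nests (Davis et al. 2014) and for nests of size two (Zhang et al. 2020, Ghuge et al. 2022). The latter papers also use SDP.

Under mixed logit, the problem is NP-hard with two classes (Rusmevichientong et al. 2014), and hard to approximate within a factor almost linear in the number of classes (Désir et al. 2022). The latter reduction, like that of Aouad et al. (2018), uses geometrically increasing revenues, a device we borrow. Its weights grow with the instance, so it does not locate the threshold for a fixed $\kappa$. Berbeglia and Joret (2020) and Han et al. (2022) give guarantees in terms of the spread of the revenues. Gallego and Berbeglia (2021) obtain guarantees by comparison with an auxiliary MNL model, in the same spirit as our Lemma 1.

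Our methods draw on several sources.

- The reduction in Section 3 adapts the coverage reductions of Feige (1998) and Barman et al. (2021).
- The rounding in Section 4 favors vectors with a large Gaussian projection, as in Karger et al. (1998).
- Section 5 follows the framework of Khot et al. (2007) and uses a dyadic averaging argument of the kind in Drucker (2013).
- The proof of Proposition 1 varies exponents along a semigroup, as in Gross (1975). It adapts the energy estimates for Schrödinger bridges of Conforti (2019) and Conforti and Tamanini (2021).

Raghavendra (2008) shows that SDP is optimal, under the Unique Games Conjecture, for constraint satisfaction problems of bounded arity. That theorem does not give the threshold in closed form, and our nests have unbounded size.

### 1.3. Organization

Section 2 states the model and the complexity results that we use. Section 3 treats the constrained problem. Sections 4 and 5 give the algorithms and the hardness result for the unconstrained problem. Section 6 concludes, and the appendix proves Proposition 1.

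**Notation:** Vectors are in boldface, $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, and $|\cdot|$ is the Euclidean norm. Throughout, $\delta=1-\sigma$.

## 2. Assortment Optimization with Bounded Nest Weights

### 2.1. Problem Formulation

Product $i\in[m]$ has revenue $r_i\ge0$ and weight $V_{in}\ge0$ in nest $n\in[N]$. In the notation of Le and Mai, $V_{in}=\alpha_{in}v_i$, and every nonnegative matrix has this form. Nest $n$ has a no-purchase weight $v_{0n}>0$ and a multiplier $\theta_n>0$. All nests have dissimilarity parameter $\sigma\in[0,1)$. For an assortment $\mathbf x$ in the feasible set $\mathcal X\subseteq\{0,1\}^m$, let

$$W_n=v_{0n}+\sum_i V_{in}x_i,\qquad R_n=\sum_i r_iV_{in}x_i .$$

The problem is

$$F^*=\max_{\mathbf x\in\mathcal X}\left\{F(\mathbf x)=\frac{H(\mathbf x)}{D(\mathbf x)}\right\},\qquad H=\sum_n\theta_nR_nW_n^{-\delta},\quad D=\sum_n\theta_nW_n^{\sigma}.\tag{Assort}$$

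For $\sigma>0$, the multipliers can be removed by scaling all weights of nest $n$ by $\theta_n^{1/\sigma}$, so this is the model of Le and Mai. For $\sigma=0$, it is the mixed logit model with class probabilities proportional to $\theta_n$.

Let $L_n$ and $U_n$ be the minimum and maximum of $W_n$ over $\mathcal X$. An instance has *range* $\kappa$ if $U_n\le\kappa L_n$ for all $n$. The scaling above preserves the range. Without constraints, range $\kappa$ means that a customer in any nest leaves with probability at least $1/\kappa$, even when everything is offered.

For unconstrained instances we also define $\beta=D(\mathbf 1)/D(\mathbf 0)$. If $\sigma=0$, then $\beta=1$. In general $\beta\le1/P_0$, where $P_0$ is the overall no-purchase probability of the full assortment, because $v_{0n}W_n^{-\delta}\le v_{0n}^\sigma$. Thus $\beta$ is close to 1 when the firm's market share is small.

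An algorithm *achieves the factor* $\rho$ if its output has expected revenue at least $F^*/\rho$. We treat $\sigma$ and $\kappa>1$ as fixed rational constants. As usual, we ignore the arbitrarily small errors from rounding real numbers and solving SDPs numerically.

### 2.2. Label Cover and Unique Games

A *game* consists of a distribution over the edges $(a,b)$ of a bipartite graph and a map $\pi_{ab}:[q]\to[q]$ for each edge. A labeling $\ell$ of the vertices satisfies $(a,b)$ if $\pi_{ab}(\ell(b))=\ell(a)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. We draw $a$ from its marginal distribution, and a neighbor $b$ from the conditional distribution.

For every $\zeta>0$ there is a $q$ for which it is NP-hard to distinguish value 1 from value at most $\zeta$ (Arora et al. 1998, Raz 1998).

A game is *unique* if all the maps are permutations. The Unique Games Conjecture (Khot 2002) states that for every $\zeta>0$ there is a $q$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$. We call a problem *UG-hard* if it is NP-hard under this conjecture. A recent preprint (OpenAI 2026) announces a proof of the conjecture, which would make Theorem 3 unconditional. Our arguments do not use it.

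## 3. The Constrained Problem

We use a single piece for each nest. On $[L_n,\kappa L_n]$, replace $W_n^{-\delta}$ by the constant $(\kappa L_n)^{-\delta}$, and replace $W_n^\sigma$ by its chord. Let $\widehat H$ and $\widehat D$ be the resulting affine functions of $\mathbf x$, and let $\widehat F=\widehat H/\widehat D$.

**Lemma 1.** *On $\mathcal X$, we have $\widehat H\le H\le\kappa^\delta\widehat H$ and $\widehat D\le D\le\Lambda\widehat D$.*

*Proof.* The first pair of inequalities follows from $L_n\le W_n\le\kappa L_n$. For the second, write $W_n=L_n(1+(\kappa-1)p)$. The chord equals $L_n^\sigma(1+(\kappa^\sigma-1)p)$, so the claim follows from concavity and (1). ∎

**Theorem 1.** *Fix $\sigma\in[0,1)$, $\kappa>1$ and $\epsilon>0$, and consider instances of range $\kappa$.*

*(i) If linear functions can be optimized over $\mathcal X$ in polynomial time, then the factor $(1+\epsilon)\Lambda\kappa^{1-\sigma}$ is achievable in polynomial time.*

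*(ii) Achieving $(1-\epsilon)\Lambda\kappa^{1-\sigma}$ is NP-hard, even if $\mathcal X$ only requires exactly one product from each group of a partition.*

*Proof.* (i) Lemma 1 gives $\widehat F/\Lambda\le F\le\kappa^\delta\widehat F$. We can maximize $\widehat F$ within a factor $1+\epsilon$ by bisection on $z$, since each step maximizes the affine function $\widehat H-z\widehat D$.

(ii) Take a game whose value is either 1 or at most $\zeta$, where $\zeta<\kappa-1$. Create one product for each vertex and label, and require exactly one product per vertex. Feasible assortments are then labelings $\ell$. Products $(a,k)$ have revenue 1, and products $(b,k)$ have revenue 0. Let

$$p_a(k)=\Pr_b[\pi_{ab}(\ell(b))=k].$$

On $\mathcal X$, both $p_a(k)$ and $1-p_a(k)$ are linear functions of the variables $x_{bk'}$ with nonnegative coefficients.

Let $p\in(0,1)$ attain the maximum in (1). Create nests $(a,S)$ for $S\subseteq[q]$, and nests $(a,k)$ for $k\in[q]$, with

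$$\begin{aligned}
W_{aS}&=1+(\kappa-1)\sum_{k\in S}p_a(k),&\theta_{aS}&=\Pr[a]\,p^{|S|}(1-p)^{q-|S|},\\
W_{ak}&=1+\zeta x_{ak}+(\kappa-1-\zeta)(1-p_a(k)),&\theta_{ak}&=\Pr[a]\,\zeta/q .
\end{aligned}$$

All nest weights lie in $[1,\kappa]$ on $\mathcal X$. The nests $(a,k)$ contribute at most $\kappa\zeta$ to $D$. They generate all the revenue, and

$$H=\frac{\zeta^2}{q}\,\mathbb E_a\big[W_{a,\ell(a)}^{-\delta}\big].$$

If the value is 1, some labeling has $p_a(\ell(a))=1$ for all $a$. Hence

$$\frac{q}{\zeta^2}F^*\ge\frac{(1+\zeta)^{-\delta}}{1+(\kappa^\sigma-1)p+\kappa\zeta}.$$

If the value is at most $\zeta$, every labeling has $\mathbb E_a\max_kp_a(k)\le\zeta$. We always have $W_{a,\ell(a)}\ge\kappa-\kappa p_a(\ell(a))$. Moreover, when $S$ contains each label independently with probability $p$, the sum $\sum_{k\in S}p_a(k)$ has mean $p$ and variance at most $\max_kp_a(k)$. Since $t^{-\delta}$ and $t^\sigma$ are 1-Lipschitz on $[1,\infty)$, we obtain, for small $\zeta$,

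$$\frac{q}{\zeta^2}F^*\le\frac{\kappa^{-\delta}+\kappa\zeta}{(1+(\kappa-1)p)^\sigma-\kappa\sqrt\zeta}.$$

The ratio of the two bounds tends to $\Lambda\kappa^\delta$ as $\zeta\to0$. ∎

For $\sigma=0$ the threshold is $\kappa$. For $0<\sigma<1$, substituting $p=t\kappa^{-\sigma}$ in (1) shows that it is asymptotic to $\sigma^\sigma(1-\sigma)^{1-\sigma}\kappa^{1-\sigma^2}$.

For $\sigma=1/2$ the threshold equals $(\kappa^{3/4}+\kappa^{1/4})/2$. At $\kappa=10$, Le and Mai obtain a 90% guarantee from an MILP with four pieces per nest. Theorem 1 shows that the best polynomial-time guarantee for these parameters is about 27%, unless P = NP.

## 4. Algorithms for the Unconstrained Problem

From now on, $\mathcal X=\{0,1\}^m$. Put $\bar V_{jn}=V_{jn}/v_{0n}$ and $y_n=\sum_j\bar V_{jn}x_j$, so that $1+y_n\le\kappa$. Then

$$H(\mathbf x)=\sum_{i,n}w_{in}\,x_i(1+y_n)^{-\delta},\qquad w_{in}=\theta_nr_iV_{in}v_{0n}^{-\delta}.$$

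Scale the revenues so that $\sum_{i,n} w_{in}=1$, and let $H^*=\max_{\mathbf x} H(\mathbf x)$. Then $H^*\le1$ and $H(\mathbf 1)\ge\kappa^{-\delta}$. We will show that once $H^*$ exceeds $c_\sigma$ by a constant, one can find an assortment with $H$ much larger than $\kappa^{-\delta}$.

### 4.1. Semidefinite Relaxation

Fix $\eta\in(0,\delta]$ and let $M=\eta^{-1/\delta}$. The variables are unit vectors $\mathbf u_0,\dots,\mathbf u_m$, vectors $\mathbf z_{in}$, and scalars $c_{in}$:

$$\begin{aligned}
Z=\max\ &\sum_{i,n}w_{in}c_{in}\\
\text{s.t. }\ &|\mathbf z_{in}|^2=\mathbf z_{in}\cdot\mathbf u_0=\mathbf z_{in}\cdot\mathbf u_i=c_{in}&&\forall i,n,\\
&\mathbf z_{in}\cdot\mathbf u_j+c_{in}\ge0&&\forall i,j,n,\\
&\sum_j\bar V_{jn}(\mathbf z_{in}\cdot\mathbf u_j+c_{in})\le2M&&\forall i,n.
\end{aligned}\tag{Assort-SDP}$$

The first constraint implies $0\le c_{in}\le1$.

**Lemma 2.** $H^*\le Z+\eta$.

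*Proof.* Given $\mathbf x$, set $\mathbf u_j=(2x_j-1)\mathbf u_0$, $c_{in}=x_i\mathbb 1[y_n\le M]$ and $\mathbf z_{in}=c_{in}\mathbf u_0$. This solution is feasible because $\mathbf z_{in}\cdot\mathbf u_j+c_{in}=2c_{in}x_j$. It satisfies $x_i(1+y_n)^{-\delta}\le c_{in}+\eta$. ∎

### 4.2. Rounding Procedure

Let $\lambda=(\ln\kappa)^{1/3}$.

> **Algorithm 1.**
>
> *Step 1.* Solve (Assort-SDP). If $Z\le c_\sigma+2\eta$, offer every product and stop.
>
> *Step 2.* Split $[-1,1]$ into $\lceil2\lambda\rceil$ equal intervals and choose one of them, $I$, uniformly. Independently draw a standard Gaussian vector $\mathbf g$ and a number $t$ with density $e^{-|t|}/2$.
>
> *Step 3.* Offer each product $j$ with $\mathbf u_0\cdot\mathbf u_j\in I$ independently, with probability $\min\{1,e^{\lambda(\mathbf g\cdot\mathbf u_j-t)}\}$. Offer no other product.

In the next lemma, the constants in $O(\cdot)$ depend only on $\sigma$ and $\eta$.

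**Lemma 3.** *If $c_{in}\ge c_\sigma+\eta$ and $\kappa$ is sufficiently large, then Steps 2 and 3 give*

$$\mathbb E\big[x_i(1+y_n)^{-\delta}\big]\ge\kappa^{-\delta}\exp\big(\delta\eta\lambda^2/4-O(\lambda)\big).$$

*Proof.* Write $c=c_{in}$, $\mathbf z=\mathbf z_{in}$ and $\mu=\mathbf u_0\cdot\mathbf u_i$. Condition on $\mu\in I$, which costs a factor $\lceil2\lambda\rceil$. Call $j$ *typical* if $\mathbf u_0\cdot\mathbf u_j\in I$ and $\mathbf z\cdot\mathbf u_j+c\le1/\lambda$. By the last two constraints of (Assort-SDP), the offered products that are not typical contribute at most $2M\lambda$ to $y_n$.

*The position of the typical products.* If $c<1/(1+2\delta)$, let $E$ be the span of the orthonormal vectors $\mathbf e_1=\mathbf z/\sqrt c$ and $\mathbf e_2=(\mathbf u_0-\mathbf z)/\sqrt{1-c}$, and put

$$\mathbf p=\sqrt c\,\mathbf e_1+\frac{\mu-c}{\sqrt{1-c}}\,\mathbf e_2,\qquad \mathbf p'=-\sqrt c\,\mathbf e_1+\frac{\mu+c}{\sqrt{1-c}}\,\mathbf e_2 .$$

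If $c\ge1/(1+2\delta)$, omit $\mathbf e_2$ from $E$, $\mathbf p$ and $\mathbf p'$. In both cases, the denominators used are bounded away from zero. The projection of $\mathbf u_i$ on $E$ is $\mathbf p$, and the projection of every typical $\mathbf u_j$ is within $O(1/\lambda)$ of $\mathbf p'$.

We claim that

$$Q:=|(1+\delta)\mathbf p'-\delta\mathbf p|^2\ge1+\eta.\tag{3}$$

If $c\ge1/(1+2\delta)$, then $Q=(1+2\delta)^2c\ge1+2\delta$. Otherwise, the Cauchy–Schwarz inequality gives $\mu-c=(\mathbf u_0-\mathbf z)\cdot(\mathbf u_i-\mathbf z)\ge c-1$. Therefore

$$Q=(1+2\delta)^2c+\frac{(\mu+(1+2\delta)c)^2}{1-c}\ \ge\ (1+2\delta)^2c+\frac{((3+2\delta)c-1)_+^2}{1-c}.$$

The right side has slope at least 1 in $c$, so it suffices to check that it equals 1 at $c=c_\sigma$. For $\delta\ge1/2$, its two terms are then 1 and 0. For $\delta\le1/2$, they are $(1+2\delta)^2(1-\delta)/2$ and $(1-2\delta)^2(1+\delta)/2$, which sum to 1. This proves (3).

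*A favorable direction.* Define the vectors

$$\mathbf v=\mathbf p'+\frac{\delta}{1+\delta}(\mathbf u_i-\mathbf p),\qquad\mathbf d=\delta(\mathbf u_i-\mathbf v),$$

both of norm $O(1)$. We have $Q=|(1+\delta)\mathbf v-\delta\mathbf u_i|^2$. Expanding this square gives

$$\delta|\mathbf u_i-\mathbf v|^2+|\mathbf v|^2-1=\frac{Q-1}{1+\delta}\ge\frac\eta2.\tag{4}$$

Let $\Pi$ be the projection on the span of $E$ and $\mathbf u_i$, which has dimension at most three. The vectors $\mathbf v$ and $\mathbf d$ have the same component orthogonal to $E$. Comparing components in $E$ therefore gives $|\Pi\mathbf u_j-\mathbf d|^2\ge|\mathbf v-\mathbf d|^2-O(1/\lambda)$ for typical $j$. Equivalently,

$$\mathbf d\cdot\Pi\mathbf u_j-\tfrac12|\Pi\mathbf u_j|^2\le\mathbf d\cdot\mathbf v-\tfrac12|\mathbf v|^2+O(1/\lambda).\tag{5}$$

*The expected revenue.* Consider the event that $|\Pi\mathbf g-\lambda\mathbf d|\le1$ and $\mathbf g\cdot\mathbf u_i-1\le t\le\mathbf g\cdot\mathbf u_i$. It depends only on $(\Pi\mathbf g,t)$, has probability at least $\exp(-\lambda^2|\mathbf d|^2/2-O(\lambda))$, and forces $x_i=1$.

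Fix $(\Pi\mathbf g,t)$ in this event. Then $\mathbf g\cdot\mathbf u_j$ is Gaussian with mean $\lambda\mathbf d\cdot\Pi\mathbf u_j+O(1)$ and variance $1-|\Pi\mathbf u_j|^2$. Also, $t=\lambda\mathbf d\cdot\mathbf u_i+O(1)$. By (5), a typical $j$ is offered with conditional probability at most

$$\mathbb E\,e^{\lambda(\mathbf g\cdot\mathbf u_j-t)}\le e^{-h\lambda^2+O(\lambda)},\qquad h=\delta|\mathbf u_i-\mathbf v|^2-\tfrac12(1-|\mathbf v|^2).$$

The conditional mean of $1+y_n$ is thus at most $1+2M\lambda+\kappa e^{-h\lambda^2+O(\lambda)}$. Since $\kappa=e^{\lambda^3}$ and $h=O(1)$, the last term absorbs the first two. Applying Jensen's inequality and multiplying by the probability of the event, we get

$$\mathbb E\big[x_i(1+y_n)^{-\delta}\big]\ge\kappa^{-\delta}\exp\big(\lambda^2(\delta h-|\mathbf d|^2/2)-O(\lambda)\big).$$

Finally, $\delta h-|\mathbf d|^2/2$ equals $\delta/2$ times the left side of (4). ∎

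### 4.3. Performance Guarantee

**Theorem 2.** *Fix $\sigma\in[0,1)$ and $\epsilon>0$, and consider unconstrained instances of range $\kappa$.*

*(i) For every $\kappa$, the factor $(1+\epsilon)\kappa^{1-\sigma}$ is achievable in polynomial time.*

*(ii) For every $\kappa\ge\kappa_0(\sigma,\epsilon)$, the factor $\beta(c_\sigma+\epsilon)\kappa^{1-\sigma}$ is achievable in randomized polynomial time.*

*Proof.* (i) By Lemma 1, it suffices to maximize $\widehat H/D$ within a factor $1+\epsilon$. For $z\ge0$, the set function $zD-\widehat H$ is submodular, so it can be minimized in polynomial time (Grötschel et al. 1981). Bisection on $z$ gives the claim.

(ii) Run Algorithm 1 with $\eta=\min\{\delta,\epsilon/3\}$. If it stops in Step 1, then $H^*\le c_\sigma+\epsilon$ by Lemma 2, while $H(\mathbf 1)\ge\kappa^{-\delta}$.

Otherwise, the pairs with $c_{in}\ge c_\sigma+\eta$ have total weight at least $\eta$. Lemma 3 then gives $\mathbb EH(\mathbf x)\ge9\kappa^{-\delta}$ for large $\kappa$. Recall that $H^*\le1$ and $c_\sigma\ge1/9$.

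In both cases, $\mathbb EH(\mathbf x)\ge H^*/((c_\sigma+\epsilon)\kappa^\delta)$. The claim follows from $F(\mathbf x)\ge H(\mathbf x)/D(\mathbf 1)$ and $F^*\le H^*/D(\mathbf 0)$. ∎

## 5. Hardness of the Unconstrained Problem

We first pass to a problem without revenues. We then introduce the distribution that produces $c_\sigma$ and use it in a reduction from unique games.

### 5.1. A Revenue-Free Problem

Let $\chi(y)=(1+(\kappa-1)y)^{-\delta}$ for $y\in[0,1]$. This function is $\kappa$-Lipschitz and satisfies $\chi(y)\le\min\{1,(\kappa y)^{-\delta}\}$.

A *test system* on a finite set $\mathcal I$ of items is an explicitly listed distribution over pairs $(i,\mathbf p)$, where $i\in\mathcal I$ and $\mathbf p$ is a probability vector on $\mathcal I$. For $\mathbf x\in[0,1]^{\mathcal I}$, put

$$\mathrm{val}(\mathbf x)=\mathbb E\,[x_i\,\chi(\mathbf p\cdot\mathbf x)].$$

An item earns revenue in some tests and only diverts demand in others. The next lemma reproduces this behavior with products that have one revenue each.

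**Lemma 4.** *Fix $\epsilon>0$. From any test system, one can construct in polynomial time an unconstrained instance with range $\kappa$, with $\beta\le1+\epsilon$, and with*

$$\max_{\{0,1\}^{\mathcal I}}\mathrm{val}-\epsilon\ \le\ H^*\ \le\ \max_{[0,1]^{\mathcal I}}\mathrm{val}+\epsilon .$$

*Proof.* Choose constants $\gamma\in(0,\kappa-1)$, $K>1$ and $h\in\mathbb N$ such that $\gamma+\kappa/(\gamma K)+h^{-1/2}\le\epsilon$. For each item $i$ and level $l\in[2^h]$, create a product $(i,l)$ with revenue $K^l$.

Draw a uniform depth in $\{0,\dots,h-1\}$ and a uniform dyadic interval of $[2^h]$ at that depth. Let $J^-$ and $J^+$ be its lower and upper halves. Draw a uniform $l\in J^+$ and an independent test $(i,\mathbf p)$. For each outcome, of probability $P$, create a nest with:

- multiplier $P/(\gamma K^l)$ and no-purchase weight 1;
- weight $\gamma$ on product $(i,l)$;
- weight $(\kappa-1-\gamma)p_j/|J^-|$ on product $(j,l')$, for all $j\in\mathcal I$ and $l'\in J^-$.

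These nests have range $\kappa$. For an assortment $\mathbf x$, let $\mathbf x^\pm\in[0,1]^{\mathcal I}$ be its averages over the levels in $J^\pm$. In the nest above, $W_n$ is within $\gamma$ of $1+(\kappa-1)\mathbf p\cdot\mathbf x^-$, and $\theta_nR_n/P$ is within $\kappa/(\gamma K)$ of $x_{il}$. Hence

$$\big|H(\mathbf x)-\mathbb E[x_i^+\chi(\mathbf p\cdot\mathbf x^-)]\big|\le\gamma+\kappa/(\gamma K).$$

For fixed $i$, the averages of $x_{il}$ along a random decreasing chain of dyadic intervals form a martingale in $[0,1]$. Its $h$ increments have the form $\pm(x_i^+-x_i^-)/2$, and their variances sum to at most $1/4$. So $\mathbb E|x_i^+-x_i^-|\le h^{-1/2}$, and consequently

$$|H(\mathbf x)-\mathbb E\,\mathrm{val}(\mathbf x^-)|\le\epsilon .$$

This gives the upper bound on $H^*$. Repeating one binary vector at every level gives the lower bound. Finally, add a nest with no products and a large multiplier. This leaves $H$ unchanged and makes $\beta\le1+\epsilon$. ∎

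### 5.2. The Extremal Distribution and a Gaussian Inequality

We define a random pair $(X,Y)\in\{0,1\}\times[0,1]$. Informally, $X$ records whether a product is offered, and $Y$ is the offered fraction of its competitors. For $\delta\ge1/2$, let

$$(X,Y)=\begin{cases}(1,0)&\text{with probability }\frac1{(1+2\delta)^2},\\[2pt] \big(1,\frac{1+2\delta}{2+2\delta}\big)&\text{with probability }\frac{(2\delta-1)(1+\delta)}{(1+2\delta)^2},\\[2pt] \big(0,\frac1{2+2\delta}\big)&\text{with probability }\frac{1+\delta}{1+2\delta}.\end{cases}$$

For $\delta<1/2$, let $(X,Y)=(1,0)$ with probability $(1-\delta)/2$, and $(X,Y)=(0,\frac{1-\delta}{1+\delta})$ otherwise. In both cases, direct calculation gives

$$\Pr[(X,Y)=(1,0)]=c_\sigma,\qquad\mathbb EX=\mathbb EY=:\mu,\qquad\delta\,\mathbb E(X-Y)^2=\mathbb E\,Y(1-Y).\tag{6}$$

In the first case, $\mu=\frac{\delta}{1+2\delta}$ and both sides of the last identity equal $\frac{\delta}{(1+\delta)(1+2\delta)}$. In the second, $\mu=\frac{1-\delta}2$ and both sides equal $\frac{\delta(1-\delta)}{1+\delta}$.

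Let $s_1$ be the correlation of $X$ and $Y$, and let $s_2=(\operatorname{Var}Y/\operatorname{Var}X)^{1/2}$. Since $\mathbb E\,Y(1-Y)=\operatorname{Var}X-\operatorname{Var}Y$, we have $0<s_2<1$, and (6) becomes

$$\delta\,(1-2s_1s_2+s_2^2)=1-s_2^2.\tag{7}$$

For $s\in[-1,1]$, define $T_sf(\mathbf v)=\mathbb Ef(s\mathbf v+\sqrt{1-s^2}\,\mathbf g)$, where $\mathbf g$ is standard Gaussian in $\mathbb R^q$.

**Proposition 1.** *Let $\delta\in(0,1]$, $s_1\in[-1,1]$ and $s_2\in(0,1)$ satisfy (7). For every $q$ and every measurable $f:\mathbb R^q\to[0,1]$ that is not almost everywhere zero,*

$$\mathbb E\big[T_{s_1}f\cdot(T_{s_2}f)^{-\delta}\big]\le1,$$

*where the expectation is under the standard Gaussian measure.*

For mixed logit, $\delta=1$ and $s_1=s_2$, so the proposition is an identity. The general case is proved in Appendix A.

### 5.3. Reduction from Unique Games

Write a multilinear polynomial as

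$$G(\mathbf y)=\sum_{S\subseteq[q]}\widehat G(S)\prod_{k\in S}\frac{y_k-\mu}{\sqrt{\mu(1-\mu)}},$$

and define its influences by $\mathrm{Inf}_k(G)=\sum_{S\ni k}\widehat G(S)^2$. Let $(\mathbf X,\mathbf Y)$ consist of $q$ independent copies of $(X,Y)$. Let $(\widetilde{\mathbf X},\widetilde{\mathbf Y})$ be Gaussian with the same mean and covariance. We use the following case of a standard result.

**Invariance principle** (Mossel et al. 2010, Isaksson and Mossel 2012). *For every Lipschitz $\Phi:\mathbb R^2\to\mathbb R$ and all $\gamma,\epsilon\in(0,1)$, there is a $\tau>0$, independent of $q$, with the following property. If $\sum_{|S|>d}\widehat G(S)^2\le(1-\gamma)^{2d}$ for all $d\ge0$, and all influences of $G$ are at most $\tau$, then*

$$\big|\mathbb E\Phi(G(\mathbf X),G(\mathbf Y))-\mathbb E\Phi(G(\widetilde{\mathbf X}),G(\widetilde{\mathbf Y}))\big|\le\epsilon .$$

**Lemma 5.** *For all $\gamma,\epsilon\in(0,1)$, there is a $\tau>0$, independent of $q$, such that every $G$ that satisfies the two conditions above and maps $[0,1]^q$ into $[0,1]$ has*

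$$\mathbb E[G(\mathbf X)\chi(G(\mathbf Y))]\le\kappa^{-\delta}+2\kappa\epsilon .$$

*Proof.* Let $\mathrm{cl}(t)$ be the point of $[0,1]$ nearest to $t$. Apply the invariance principle to $\Phi_1(t,t')=\mathrm{cl}(t)\chi(\mathrm{cl}(t'))$ and $\Phi_2(t,t')=|t-\mathrm{cl}(t)|$.

In the standardized coordinates $(y_k-\mu)/\sqrt{\mu(1-\mu)}$, we can write $\widetilde{\mathbf Y}=s_2\mathbf v$ and $\widetilde{\mathbf X}=s_1\mathbf v+\sqrt{1-s_1^2}\,\mathbf g$, with $\mathbf v,\mathbf g$ independent standard Gaussian vectors. Put $f=\mathrm{cl}(G)$. The bound for $\Phi_2$ gives $\mathbb E|G-f|\le\epsilon$ under the Gaussian measure.

By multilinearity, $G(\widetilde{\mathbf Y})=T_{s_2}G(\mathbf v)$. Hence $\mathbb E|\mathrm{cl}(G(\widetilde{\mathbf Y}))-T_{s_2}f(\mathbf v)|\le\epsilon$. The bound for $\Phi_1$ now gives

$$\mathbb E[G(\mathbf X)\chi(G(\mathbf Y))]\le\epsilon+\kappa\epsilon+\mathbb E[T_{s_1}f\cdot\chi(T_{s_2}f)].$$

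The last term is at most $\kappa^{-\delta}$, by Proposition 1 and $\chi(y)\le(\kappa y)^{-\delta}$. ∎

**Theorem 3.** *Fix $\sigma\in[0,1)$, $\kappa>1$ and $\eta>0$. It is UG-hard to achieve the factor $(c_\sigma-\eta)\kappa^{1-\sigma}$ on unconstrained instances with range $\kappa$ and $\beta\le1+\eta$.*

*Proof.* Choose a small $\epsilon>0$, set $\gamma=\epsilon$, and take $\tau\le1$ from Lemma 5. Let $\zeta<\epsilon\gamma\tau^2/4$, and take a unique game whose value is either at least $1-\zeta$ or at most $\zeta$.

*Construction.* The items are the pairs $(b,\mathbf w)$ with $\mathbf w\in\{0,1\}^q$. Write $\mathbf w\circ\pi=(w_{\pi(k)})_{k\in[q]}$. For a vertex $a$ and $\mathbf y\in[0,1]^q$, define a distribution $\mathbf p_{a,\mathbf y}$ on items as follows. Draw a neighbor $b$ and independent bits $w_k$ with means $(1-\gamma)y_k+\gamma\mu$, and return $(b,\mathbf w\circ\pi_{ab})$.

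A test draws $a$ and $(\mathbf X,\mathbf Y)$, draws $i$ from $\mathbf p_{a,\mathbf X}$, and outputs $(i,\mathbf p_{a,\mathbf Y})$. Since $q$ is constant, this system has polynomial size.

A vector $\mathbf x\in[0,1]^{\mathcal I}$ is a family of functions $f_b:\{0,1\}^q\to[0,1]$, which we extend multilinearly. Put

$$\widetilde f_b(\mathbf y)=f_b((1-\gamma)\mathbf y+\gamma\mu\mathbf 1),\qquad G_a(\mathbf y)=\mathbb E_b\,\widetilde f_b(\mathbf y\circ\pi_{ab}).$$

Then $\mathrm{val}(\mathbf x)=\mathbb E_a\mathbb E[G_a(\mathbf X)\chi(G_a(\mathbf Y))]$.

*Games of value at least $1-\zeta$.* Let $\ell$ be an optimal labeling and set $f_b(\mathbf w)=w_{\ell(b)}$. If $\zeta_a$ is the fraction of violated edges at $a$, then $|G_a(\mathbf y)-y_{\ell(a)}|\le\gamma+\zeta_a$ on $[0,1]^q$. By (6), this binary solution has

$$\mathrm{val}\ge\mathbb E[X\chi(Y)]-2\kappa(\gamma+\zeta)\ge c_\sigma-4\kappa\epsilon .$$

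*Games of value at most $\zeta$.* Fix any $\mathbf x\in[0,1]^{\mathcal I}$. Passing from $f_b$ to $\widetilde f_b$ multiplies the coefficient of $S$ by $(1-\gamma)^{|S|}$. Thus each $G_a$ satisfies the decay condition of Lemma 5, and $\sum_k\mathrm{Inf}_k(\widetilde f_b)\le1/\gamma$. In particular, the list $\{k:\mathrm{Inf}_k(\widetilde f_b)\ge\tau/2\}$ has at most $2/(\gamma\tau)$ elements.

Suppose that, with probability at least $\epsilon$ over $a$, some label $k_a$ has $\mathrm{Inf}_{k_a}(G_a)>\tau$. Influences are convex and at most 1. So, for at least a $\tau/2$ fraction of the neighbors $b$ of such an $a$, the list of $b$ contains $\pi_{ab}^{-1}(k_a)$. Label $a$ by $k_a$, and label $b$ by a random element of its list. This satisfies an edge with probability at least $\epsilon\gamma\tau^2/4>\zeta$, a contradiction.

Lemma 5 therefore applies to all but an $\epsilon$ fraction of the vertices $a$, and $\mathrm{val}(\mathbf x)\le\kappa^{-\delta}+3\kappa\epsilon$.

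*The gap.* Apply Lemma 4. In the first case, $D(\mathbf 0)F^*\ge(c_\sigma-5\kappa\epsilon)/(1+\epsilon)$. In the second, $D(\mathbf 0)F^*\le\kappa^{-\delta}+4\kappa\epsilon$. The ratio of these bounds tends to $c_\sigma\kappa^\delta$ as $\epsilon\to0$. ∎

As usual, the hardness extends to randomized algorithms unless NP ⊆ BPP. Setting $\sigma=0$ in Theorems 2 and 3 gives the following.

**Corollary 1.** *Consider unconstrained mixed logit instances in which every class has no-purchase probability at least $1/\kappa$ under the full assortment. For every $\epsilon>0$ and all sufficiently large $\kappa$, the factor $(1/9+\epsilon)\kappa$ is achievable in randomized polynomial time, and achieving $(1/9-\epsilon)\kappa$ is UG-hard.*

## 6. Conclusion

The ratio $U_n/L_n$ enters the work of Le and Mai as a measure of model size. We have shown that, together with $\sigma$, it also determines the approximability of the problem. Under constraints, a single piece per nest gives the best polynomial-time guarantee. Without constraints, the exponent of $\kappa$ falls from $1-\sigma^2$ to $1-\sigma$. The leading constant is then $c_\sigma$ for small market shares, and $1/9$ for mixed logit.

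Two questions remain open. The first is the leading constant of the unconstrained problem when $\sigma>0$ and $\beta$ is unrestricted, which we have placed in $[c_\sigma,1]$. The second is the exponent of $\kappa$ under a single cardinality constraint.

## Appendix A. Missing Proofs

All expectations and norms in this appendix refer to the standard Gaussian measure on $\mathbb R^q$. Let $P_t=T_{e^{-t}}$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L$. It is self-adjoint and satisfies

$$\mathbb E[\psi\mathcal L\phi]=-\mathbb E[\nabla\phi\cdot\nabla\psi],\qquad\nabla P_t=e^{-t}P_t\nabla .$$

Call a function *regular* if it is a constant plus a Schwartz function and has a positive infimum. Products, real powers and $P_t$ preserve regularity. This justifies the differentiations and integrations by parts below.

### A.1. An Energy Estimate

**Lemma 6.** *Let $\phi$ and $\rho$ be regular with $\mathbb E\rho=1$. Let $\tau>0$ and $\psi=\rho/P_\tau\phi$, and put*

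$$\mathcal E=\mathbb E[\psi\,\mathcal LP_\tau\phi],\qquad A=\mathbb E\big[\psi\,(P_\tau(\phi\ln\phi)-P_\tau\phi\ln P_\tau\phi)\big],\qquad S=\mathbb E[\rho\ln\rho].$$

*Then, for $0<k\le e^{2\tau}-1$,*

$$\mathcal E\le\frac Sk+\frac{2+k}{e^{2\tau}-1}\,A .$$

*Proof.* For $t\in[0,\tau]$, let $\phi_t=P_{\tau-t}\phi$ and $\psi_t=P_t\psi$, and define

$$I(t)=\mathbb E\frac{\psi_t|\nabla\phi_t|^2}{\phi_t},\qquad J(t)=\mathbb E\frac{\phi_t|\nabla\psi_t|^2}{\psi_t}.$$

Self-adjointness gives $\mathbb E[\phi_t\psi_t]=1$ and $\mathcal E=-\mathbb E[\nabla\phi_t\cdot\nabla\psi_t]$ for all $t$. From the identity $\mathcal L(\phi\ln\phi)=(1+\ln\phi)\mathcal L\phi+|\nabla\phi|^2/\phi$, we obtain

$$\frac d{dt}\mathbb E[\phi_t\psi_t\ln\phi_t]=I(t),\qquad\frac d{dt}\mathbb E[\phi_t\psi_t\ln\psi_t]=-J(t).$$

In particular, $A=\int_0^\tau I\,dt$. Since $\phi_0\psi_0=\rho$ and every probability density has nonnegative relative entropy,

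$$\int_0^{t_0}J\,dt\le S+\int_0^{t_0}I\,dt\qquad\text{for all }t_0\in[0,\tau].\tag{8}$$

Next, $\phi_t=P_u\phi_{t+u}$, so the Cauchy–Schwarz inequality gives

$$|\nabla\phi_t|^2/\phi_t\le e^{-2u}P_u\big(|\nabla\phi_{t+u}|^2/\phi_{t+u}\big).$$

Multiplying by $\psi_t$ and integrating shows that $e^{-2t}I(t)$ is nondecreasing.

Choose $t_0\in(0,\tau]$ with $e^{2t_0}=1+k$, and let $\omega(t)=e^{2(t_0-t)}$. The arithmetic–geometric mean inequality gives $2\omega\mathcal E\le J+\omega^2I$. Integrating over $[0,t_0]$ and using (8), we get

$$k\,\mathcal E\le S+\int_0^{t_0}(1+\omega^2)I\,dt .$$

The function $(1+\omega^2)\mathbb 1[t\le t_0]$ is nonincreasing, while $e^{-2t}I(t)$ is nondecreasing. Chebyshev's integral inequality for the measure $2e^{2t}dt$ on $[0,\tau]$ bounds the last integral by

$$\frac{A}{e^{2\tau}-1}\int_0^{t_0}(1+\omega^2)\,2e^{2t}\,dt=\frac{k(2+k)}{e^{2\tau}-1}\,A .$$

Dividing by $k$ completes the proof. ∎

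### A.2. Proof of Proposition 1

By almost-everywhere approximation and Fatou's lemma, we may assume that $f$ is regular. Since $f^{1/\delta}\le f$, it suffices to show that

$$\mathbb E[h\,T_{s_1}f]\le1,\qquad\text{where }h=(T_{s_2}f^{1/\delta})^{-\delta}.\tag{9}$$

Equation (7) and $\delta\le1$ imply $s_1\le s_2$. If $s_1=s_2$, then $\delta=1$ and (9) is an equality. Two cases remain.

*Case 1: $s_1\le0$.* We use two classical inequalities for positive $\phi$:

- Nelson (1973): $\|T_s\phi\|_{p'}\le\|\phi\|_p$ if $1\le p\le p'$ and $s^2(p'-1)\le p-1$.
- Borell (1982): $\|T_s\phi\|_{p'}\ge\|\phi\|_p$ if $p'\le p\le1$ and $s^2(1-p')\le1-p$.

Let $r=|s_1|$ and $p=1+rs_2$. The first inequality gives $\|T_{s_1}f\|_{(r+s_2)/r}\le\|f\|_p$. For $r=0$ this holds because $T_0f$ is constant.

Let $p'=-\delta(r+s_2)/s_2$. By (7), $s_2^2(1-p')=1-\delta p$. The second inequality therefore gives

$$\|h\|_{(r+s_2)/s_2}=\|T_{s_2}f^{1/\delta}\|_{p'}^{-\delta}\le\|f^{1/\delta}\|_{\delta p}^{-\delta}=\|f\|_p^{-1}.$$

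Hölder's inequality now yields (9).

*Case 2: $0<s_1<s_2$.* Let $\tau$ increase from $\tau_2=-\ln s_2$ to $\tau_1=-\ln s_1$. Put

$$s=e^{-\tau},\qquad\Delta=s_2-s_1,\qquad B=1-s_1s_2+s\Delta,\qquad\xi=\frac{1-s^2}{B},\qquad\nu=\frac{s_2-s}{\Delta}.$$

Then $(\xi,\nu)=(\delta,0)$ at $\tau_2$, by (7), and $(\xi,\nu)=(1,1)$ at $\tau_1$. For $\tau>\tau_2$, define

$$\phi=f^{1/\xi},\qquad\Gamma=\ln h+\xi\ln P_\tau\phi,\qquad\Psi(\tau)=\nu\ln\mathbb E\,e^{\Gamma/\nu}.$$

As $\tau\downarrow\tau_2$, $\Gamma$ tends to zero uniformly, so $\Psi(\tau)\to0$. At the other end, $\Psi(\tau_1)=\ln\mathbb E[h\,T_{s_1}f]$. It is thus enough to prove that $\Psi'\le0$.

Let $\rho=e^{\Gamma/\nu}/\mathbb Ee^{\Gamma/\nu}$. Differentiating in $\tau$ and using the notation of Lemma 6, we find

$$\Psi'=\mathbb E[\rho\,\Gamma']-\nu'S=\xi\,\mathcal E-\xi'A-\nu'S,$$

where

$$\nu'=\frac s\Delta,\qquad\frac{\xi'}{\xi}=\frac{2s^2}{1-s^2}+\frac{s\Delta}{B}.$$

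Take $k=\xi/\nu'=(1-s^2)\Delta/(sB)$. Since $s\Delta\le B$, we have $0<k\le s^{-2}-1=e^{2\tau}-1$. This choice also satisfies $(2+k)/(e^{2\tau}-1)=\xi'/\xi$. Lemma 6 then reads $\xi\mathcal E\le\nu'S+\xi'A$, which is $\Psi'\le0$. ∎
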